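# Monte-Carlo Tree Search: Merging States Can Make MC-Backups Exponentially Slower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman and Domshlak bounded the convergence of Monte-Carlo tree search with MC-backups and with DP-backups, and argued that the bound for MC-backups is pessimistic. We show a limit on any improvement, one that holds even on very easy problems. For fixed branching factors $B,K\ge2$, large horizon $H$, and uniform exploration, we construct an MDP on which DP-backups are correct with probability 0.99 after a constant number of iterations. On the same MDP, MC-backups incur simple regret $H^{1-o(1)}$, with high probability, at each budget between a polynomial in $H$ and $(BK)^{H-o(H)}$. The cause is the merging of identical states. If the MDP is unfolded into a tree, then MC-backups that sample the generative model are correct with high probability at each of these budgets.

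## 1 INTRODUCTION

In online planning for a Markov decision process (MDP), an agent simulates trajectories of $H$ steps from its current state until it is interrupted, and then recommends one action. The recommendation is judged by its *simple regret*, the difference between the optimal value of the state and that of the recommended action. Since the time of interruption is unknown, an important quantity is the *cooling period*, the number of iterations from which onwards the recommendation can be trusted.

Monte-Carlo tree search (MCTS) algorithms typically maintain action values in one of two ways. *MC-backups* average sampled returns, and *DP-backups* apply the Bellman equation to an empirical model. Following experiments by Keller & Helmert [8], Feldman & Domshlak [3] compared the two using BRUE [5] and MaxBRUE [4], which explore uniformly and differ only in their backups. With $K$ actions per state and $B$ outcomes per action, their bounds give cooling periods of about $(BK)^H$ for DP-backups and $(9BK)^H$ for MC-backups. They argued informally that MC-backups may need as few as $B^H$ iterations, particularly when transitions have low entropy. In their experiments, MC-backups won on the larger problems, and both backups gained about equally when trajectories were allowed to meet in common states.

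Later work has also found benefits in such meetings. Leurent & Maillard [9] give a planner whose regret bound improves when states are merged. Cheikhi & Russo [1] show that, in evaluating a fixed policy, trajectory pooling determines the advantage of temporal-difference estimates over Monte-Carlo ones. In their setting, Monte-Carlo estimates miss a gain but are not harmed. The closest negative results concern UCT. It can be super-exponentially slow [2, 11], its decisions in games can worsen with more search [10], and its statistics must be shared across transpositions with care [12]. These results involve UCT's rule for selecting actions, and do not separate two backups that receive the same exploration rollouts.

Here we establish such a separation, of essentially the size of the entire search tree. We construct MDPs on which uniformly random play after the optimal first action is almost optimal, and DP-backups are correct almost immediately. MC-backups, however, learn a policy that is *worse than random play*, and as a result they recommend the wrong action from polynomially many up to $(BK)^{H-o(H)}$ iterations. For the version of MC-backups that performed best in [3], we also prove that the failure disappears when the algorithm stops recognizing identical states. Thus a lossless merging of states can be exponentially harmful.

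## 2 BACKGROUND

Rewards lie in $[0,1]$ at each step. A *node* is a state together with its number of steps-to-go. Statistics are kept per node, so the nodes form a directed acyclic graph. The *unfolding* of an MDP has one node for each history. It has the same optimal values, and running an algorithm on it amounts to switching off the transposition table.

We consider the three algorithms of [3], with the following conventions. Each iteration draws an *exploration rollout* from the root, choosing actions uniformly at random. Its steps $\langle x,a,r,x'\rangle$ are then processed from last to first. For each step, the counters $n(x)$, $n(x,a)$ and $n(x,a,x')$ are incremented, and $\widehat Q(x,a)$ is updated.

- $\mathsf{DP}$ sets
$$\widehat Q(x,a)\leftarrow\sum_{y}\frac{n(x,a,y)}{n(x,a)}\Big(R(x,a,y)+\max_{a'}\widehat Q(y,a')\Big).$$
- $\mathsf{MC_M}$ and $\mathsf{MC_P}$ issue an *estimation rollout* from $x'$, and record $r$ plus its return as a *sample* of $(x,a)$. The estimate $\widehat Q(x,a)$ is the average of these samples. The estimation rollout chooses uniformly among the actions that maximize $\widehat Q$, and uniformly among all actions at an unvisited node. Its outcomes come from the generative model in $\mathsf{MC_M}$, and from the empirical distribution $n(x,a,\cdot)/n(x,a)$ in $\mathsf{MC_P}$.

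Maxima range over the actions tried so far, and terminal nodes have value zero. Estimation rollouts do not update the nodes they pass through. The recommendation is a root action that maximizes $\widehat Q$.

For fixed $B$ and $K$, Propositions 1 and 2 of [3] become meaningful at accuracy $\delta$ after, respectively,
$$(BK)^H\,\mathrm{poly}(H,1/\delta)\qquad\text{and}\qquad(9BK)^H\,\mathrm{poly}(H,1/\delta)\tag{1}$$
iterations. Those bounds are simplified by taking $B$ and $K$ large and using round-robin exploration in place of uniform exploration. Our results concern uniform exploration, with which the algorithms are defined.

Logarithms are binary. Asymptotic notation refers to $H\to\infty$, with constants that depend only on the branching factors.

## 3 EASY PROBLEMS VS. WORST-CASE COOLING PERIODS

**Proposition 1** *Fix integers $K\ge2$ and $b\ge1$, and let $B=\max\{b,2\}$. Let $H$ be sufficiently large, and let $J,L$ be integers with $\log^2H\le J\le H$ and $1\le L\le H/2$. There are numbers*
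$$\delta=\Theta\Big(\frac{L}{J\log^4H}\Big),\qquad n_0=H^{O(1)},\qquad N=(bK)^{H-L-O((H/J)\log H)},$$
*and an MDP $\mathcal M$ with horizon $H$ and branching factors $B,K$, whose root has an optimal action $a^*$ and one other action $a'$, of simple regret $\delta$, such that after $n$ iterations:*

1. *For each $n\ge1$, $\mathsf{DP}$ recommends $a^*$ with probability at least $1-2^{-n}-H^{-19}$, both on $\mathcal M$ and on its unfolding.*
2. *For each $n\in[n_0,N]$, each of $\mathsf{MC_M}$ and $\mathsf{MC_P}$ on $\mathcal M$ recommends $a'$ with probability at least $1-1/H$.*
3. *For each $n\in[n_0,N]$, $\mathsf{MC_M}$ on the unfolding of $\mathcal M$ recommends $a^*$ with probability at least $1-1/H$.*

Proposition 1 allows MC-backups to succeed if they are interrupted before $n_0$. This possibility can be removed, at a polynomial cost to the other algorithms.

**Proposition 2** *In the same setting, there are a constant $c>0$, a number $n_1=H^{O(1)}$, and an MDP $\mathcal M'$ with the same horizon, branching factors and root action values, such that:*

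1. *For each $n\le N$, each of $\mathsf{MC_M}$ and $\mathsf{MC_P}$ on $\mathcal M'$ recommends $a'$ with probability at least $1-1/H-O(e^{-cn})$.*
2. *For each $n\in[n_1,N]$, $\mathsf{DP}$ on $\mathcal M'$ and $\mathsf{MC_M}$ on its unfolding each recommend $a^*$ with probability at least $1-1/H$.*

Different choices of the parameters address different aspects of the comparison in [3].

**The size of the problem** With $b=B$, $J=H$ and $L=1$, the gap $\delta$ is inverse polynomial and $N=(BK)^H/H^{O(1)}$. Hence no guarantee for MC-backups can improve on the second expression in (1) by more than $9^H\mathrm{poly}(H)$, even if it is restricted to problems that $\mathsf{DP}$ solves in a constant number of iterations.

**The size of the regret** With $b=B$, $J=\lceil\log^2H\rceil$ and $L=\lfloor H/\log H\rfloor$, we get $\delta=\Theta(H/\log^7H)$ and $N=(BK)^{H-O(H/\log H)}$. For comparison, simple regret never exceeds $H$.

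**The entropy of the transitions** With $b=1$, $J=H$ and $L=1$, all but $O(\log H)$ transitions on every trajectory of our MDP are deterministic, and yet $N=K^H/H^{O(1)}$. Low entropy alone therefore does not reduce the dependence of MC-backups on $K$.

**The connectivity of the nodes** Parts 2 and 3 of Proposition 1 show that, for $\mathsf{MC_M}$, a graph can be much harder than its unfolding. We make no claim about $\mathsf{MC_P}$ on the unfolding. Our results are asymptotic, and the degree of $n_0$ is large and not optimized. They do not dispute the experiments of [3], but show that the trends observed there do not hold for all MDPs.

## 4 THE CONSTRUCTION

A lottery that rarely loses looks better than a safe payoff to a node that has sampled it only a few times. This effect of small samples is well known [7], and such a lottery resembles the "good likely" transitions of [3]. We place the lottery at the end of a chain with side exits, as in [2], so that random play almost never reaches it.

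In a tree, visit counts grow geometrically towards the top of the chain, and some node has enough samples to reject the lottery. We merge the chains so that *all their nodes are visited at the same rate*. A whole chain can then be misled at once. This lasts only for a bounded range of visit counts, so we provide such chains for every scale of $n$.

Let $G=bK$ and
$$\ell=2\lceil11\log H\rceil,\quad W=b^{2\ell}K^{\ell},\quad q=\ell^{-4},\quad\sigma=1-\frac q2,\quad\gamma=\frac{q}{10^4GJ}.$$
For large $H$ we have
$$W\ge K^\ell\ge H^{22},\qquad WK^\ell=G^{2\ell},\qquad J\ge2\ell,\qquad\gamma\ge H^{-2}.$$

**Endings** Rewards are paid only in the last $L$ steps. A trajectory that is sent to an *ending* has no further choices, and waits until these steps begin. The *safe* ending pays $\sigma$ per step. The *lottery* ending passes through a single chance node, common to the whole MDP. With probability $1-q$ it wins and pays 1 in each of the $L$ steps, and otherwise it pays nothing. From now on we divide returns by $L$. The safe ending is then worth $\sigma$, and the lottery has mean $\sigma-q/2$.

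**Fans and spreading steps** A *fan* of width $w$ is a tree of depth $\lceil\log w\rceil$, with one action and at most two outcomes per node, whose $w$ leaves are equally likely. A *spreading step* is a node with $K$ actions, each of which has $b$ equally likely new successors.

**Funnels and gadgets** A *funnel* has $\ell$ levels, with $K^{\ell-i}$ nodes on level $i$. The nodes on level 1 are its *entries*. Every node has $K$ deterministic actions: one called *on*, and $K-1$ *exits*. The action *on* leads to the next level, so that each node there has exactly $K$ predecessors. On level $\ell$, it leads to the lottery ending.

A *gadget* is a fan of width $WK^{\ell-1}$ whose leaves are the entries of $W$ disjoint funnels. Each gadget has an index $u\in\{0,\ldots,U\}$, with $U$ fixed below. Each exit of a gadget of index $u$ leads to its own tree of $J-2\ell$ levels of spreading steps, and each leaf of that tree is the root of a new gadget of index $u+J$. If $u+J>U$, the exits lead to the safe ending instead.

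**The root** The action $a'$ leads to an ending with deterministic return $\sigma-\gamma$. The action $a^*$ leads deterministically to a node that tosses a fair coin. Tails leads to a *spare* node, and from there to the safe ending. Heads leads to a fan of width $J$, whose leaves begin *branches* $0,\ldots,J-1$. Branch $j$ has $j$ levels of spreading steps, followed at each leaf by a gadget of index $j$. If $j>U$, the branch leads directly to the safe ending.

A trajectory meets at most $\lceil H/J\rceil$ gadgets, each of depth $O(\log H)$, and at most $U$ spreading steps. So the construction fits within the horizon if
$$U=H-L-\lceil C(H/J)\log H\rceil$$
for a suitable constant $C$. The value of $a^*$ is $\sigma$, attained by always exiting. In the original units, the gap is therefore $\delta=L\gamma$.

All nodes of a funnel are equally likely to be explored, because each node below level 1 has $K$ predecessors that choose *on* with probability $1/K$. By induction along a branch, an exploration rollout reaches a given gadget of index $u$ with probability $G^{-u}/(4J)$. It applies a given action at a given funnel node of that gadget with probability
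$$r_u=\frac{G^{-u-2\ell}}{4J}.$$
We set $T_u=\ell^2/r_u$, $n_0=4T_0$ and $N=G^U$. These have the sizes stated in Proposition 1, and $n_0\ge H^{44}$. Both $\mathcal M$ and its unfolding have $e^{O(H)}$ nodes.

## 5 FORMAL ANALYSIS

### 5.1 DP-backups

In expectation, $\mathsf{DP}$ never values an action below random play. The proof adapts the familiar unbiasedness of model-based evaluation in acyclic chains (cf. [6]) to estimates that may be out of date. Let $V^{\mathcal U}$ and $Q^{\mathcal U}$ denote the values of the uniformly random policy.

**Lemma 1** *For every finite-horizon MDP, every $n\ge1$, and every action $a$ at the root $x_0$, the estimate of $\mathsf{DP}$ after $n$ iterations satisfies*
$$\mathbb E[\widehat Q(x_0,a)\mid n(x_0,a)>0]\ge Q^{\mathcal U}(x_0,a).$$

*Proof.* Maintain auxiliary estimates $\widetilde Q$, updated at the same moments and by the same formula as $\widehat Q$, but with the maximum at $y$ replaced by
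$$\widetilde V(y)=\sum_{a'}\frac{n(y,a')}{n(y)}\widetilde Q(y,a').$$
By induction over the updates, $\widetilde Q\le\widehat Q$.

Let $\mathcal F_d$ be generated by the first $d$ steps of all $n$ rollouts. We claim that $\mathbb E[\widetilde V_t(x)\mid\mathcal F_d]=V^{\mathcal U}(x)$ whenever $x$ has depth $d$ and has been visited by iteration $t$. This is trivial for $d=H$, and we proceed by downward induction.

Given $\mathcal F_{d+1}$, the counters of $x$ are fixed, and so is the last update time of each of its actions up to iteration $t$. Each successor used in such an update had been visited by that time. By the induction hypothesis, $\mathbb E[\widetilde V_t(x)\mid\mathcal F_{d+1}]$ is thus the average of $r+V^{\mathcal U}(x')$ over the steps taken from $x$ up to iteration $t$. Given $\mathcal F_d$, the set of these visits is fixed, and each term has mean $V^{\mathcal U}(x)$. This proves the claim. The same computation at the root, conditioned on the root actions, gives the lemma. ∎

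*Proof of Proposition 1, part 1.* Set the rewards of the lottery to zero. For the same rollouts, this can only lower the estimate of $a^*$, which now lies in $[0,\sigma]$. Random play enters the lottery with probability at most $HK^{-\ell}\le H^{-21}$. Given that $a^*$ has been tried, Lemma 1 and Markov's inequality show that its estimate is at most $\sigma-\gamma$ with probability at most $H^{-21}/\gamma\le H^{-19}$. It remains untried with probability $2^{-n}$. The same argument applies to the unfolding. ∎

### 5.2 MC-backups on the graph

From here on, iterations take place at the arrival times of a Poisson process of rate 1, and each iteration has its own independent random bits. This does not change the state of the algorithm after $n$ iterations. It ensures that disjoint classes of exploration rollouts give rise to independent Poisson processes of iterations. The words "visit" and "apply" always refer to exploration, and "w.h.p." means with probability $1-O(H^{-2})$.

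Exploration does not depend on the estimates, so we may condition on all of it. The *conditional mean* of a sample is its expectation given the exploration and all earlier estimation rollouts. Since updates run from last to first, it is determined by the explored step and by the statistics that deeper nodes hold at the end of the same iteration.

By the Hoeffding–Azuma inequality, the average of $m$ samples differs from the average of their conditional means by $\varepsilon$ or more with probability at most
$$2e^{-2\varepsilon^2m}.\tag{2}$$
For i.i.d. variables in $[0,1]$, the maximal form of the inequality gives the same bound for the event that *any* running average from the $m$-th onwards deviates from the mean by $\varepsilon$. We also use Chernoff bounds for Poisson and binomial counts.

**Lemma 2** *Run $\mathsf{MC_M}$ on $\mathcal M$ or on its unfolding. Suppose that an estimation rollout is at the successor of an exit that has so far been applied at most $m$ times. Its conditional probability of entering the lottery is at most $m/W+HK^{-\ell}$.*

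*Proof.* If no gadget follows, the probability is zero. Otherwise, the rollout reaches a gadget and enters one of its $W$ funnels (or their unfoldings) uniformly at random. At most $m$ of them have been visited. In any other one, all subsequent choices are made at unvisited nodes, and so are uniform. ∎

For $\mathsf{MC_P}$, we need to control the empirical probability $\hat q$ of losing the lottery. The lottery is visited at rate at least $Wr_0$. Put $t_1=2H/(Wr_0)$, and note that $t_1\le H^{-21}T_0$. W.h.p. the lottery has been visited $H$ times by time $t_1$. By the maximal form of (2), the event
$$\mathcal E=\{\,|\hat q-q|\le q/4\text{ at all times from }t_1\text{ on}\,\}$$
holds w.h.p.

**Lemma 3** *Fix $u\le U$, and run $\mathsf{MC_M}$ or $\mathsf{MC_P}$ on $\mathcal M$. W.h.p., at all times in $[T_u,8GT_u]$, an estimation rollout from the root of any gadget of index $u$ enters the lottery with conditional probability at least $1/(64G)$.*

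*Proof.* Write $T=T_u$ and $I=[0,8GT]$. Fix an entry $x_1$ of such a gadget, and let $x_1,\ldots,x_\ell$ be the path obtained by following *on*. The total number $Z$ of visits to these nodes during $I$ has mean $8GK\ell^3$. Call a sample recorded on the path *clean* if its trajectory either leaves the path by an exit and ends safely, or follows the path to the lottery and wins. Divide $[0,T]$ into $\ell$ equal slots, and consider two conditions.

- (A) The entry is visited at least $K\ell^2/2$ times by time $T$, and for each $i$, the action *on* is applied at $x_{\ell+1-i}$ during slot $i$.
- (B) Every sample recorded on the path during $I$ is clean.

*Conditions (A) and (B) force the choice of* on. Under (B), every sample of an exit equals $\sigma$, and every sample of *on* equals $\sigma$ or 1. We claim that *on* is the unique maximizer at $x_{\ell+1-i}$ from the end of slot $i$ to the end of $I$. Suppose that this holds for all smaller $i$. From the start of slot $i$, every sample of *on* at this node follows the path to the lottery, and so equals 1. By (A), one such sample is recorded during the slot. From then on the estimate exceeds $\sigma$, which proves the claim. Hence, throughout $[T,8GT]$, an estimation rollout from $x_1$ enters the lottery with certainty.

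*The conditions usually hold.* The entry receives $K\ell^2$ visits in expectation by time $T$, and each action is applied $\ell$ times in expectation per slot. So (A) fails with probability at most $e^{-\Omega(\ell^2)}+\ell e^{-\ell}=o(1)$.

For $\mathsf{MC_M}$, call the entry *good* if (A) and (B) hold. By Markov's inequality, $Z\le\ell^{7/2}$ with probability $1-o(1)$. Given such an exploration, Lemma 2 bounds the probability that (B) fails by
$$\ell^{7/2}\big(q+\ell^{7/2}/W+HK^{-\ell}\big)=o(1).$$

For $\mathsf{MC_P}$, give each estimation rollout an independent uniform variable $\xi\in[0,1]$, and let it lose the lottery, should it get there, exactly when $\xi\le\hat q$. Call the entry *good* if (A) holds and, in addition:

- the path is not visited before $t_1$;
- no exploration rollout during $I$ leaves the path by an exit and later enters the lottery;
- every sample recorded on the path during $I$ has $\xi>2q$.

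These three requirements fail with probabilities at most $\ell Kr_ut_1\le2\ell KH/W$, $HK^{-\ell}\,\mathbb EZ$ and $2q\,\mathbb EZ$, respectively. All three are $o(1)$. Estimation rollouts of $\mathsf{MC_P}$ use only explored transitions, and the nodes below an exit, other than the endings, can be reached only through that exit. Therefore, on $\mathcal E$, a good entry satisfies (B).

*Every gadget has many good entries.* In both algorithms, the goodness of the entries of a funnel is determined by the iterations that explore that funnel. Indeed, the funnels of a gadget have no common descendants except in the endings. The estimation rollouts of $\mathsf{MC_M}$ do not depend on the statistics of the endings, and neither does the definition of goodness for $\mathsf{MC_P}$.

The fractions of good entries in the $W$ funnels are thus independent variables in $[0,1]$, each with mean at least $3/4$. Except with probability $e^{-\Omega(W)}$, at least half of the $E=WK^{\ell-1}$ entries are good, and the root of the gadget is visited during $I$ at most $16GK\ell^2E$ times, which is twice the expectation. By a union bound over $e^{O(H)}$ gadgets, w.h.p. this holds for every gadget of index $u$.

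An estimation rollout of $\mathsf{MC_M}$ then reaches a good entry with probability at least $1/2$. For $\mathsf{MC_P}$, the empirical probabilities along the fan telescope, so the probability of reaching an entry is its visit count divided by that of the root of the gadget. By (A), the total over the good entries is at least
$$\frac{(E/2)(K\ell^2/2)}{16GK\ell^2E}=\frac1{64G}.\qquad∎$$

*Proof of Proposition 1, part 2.* Choose $u$ with $T_u\le n/4<GT_u$. Since $4T_0\le n\le G^U$ and $T_u\ge G^u$, we have $0\le u\le U$. Let $j=u\bmod J$, and call the iterations with numbers in $(n/2,n]$ *late*. W.h.p., $\mathcal E$ and the conclusion of Lemma 3 hold, together with the following:

- The late iterations take place during $[n/4,2n]\subseteq[T_u,8GT_u]$, and at most $2t_1$ iterations take place before $t_1$.
- The action $a'$ has been tried. The action $a^*$ has $m\ge n/3$ samples, of which at least $m/3$ are late.
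- At all times from $T_0$ on, at least a $1/(4J)$ fraction of the exploration rollouts through $a^*$ have entered branch $j$.

The first two items follow from Chernoff bounds, and the third from a Chernoff bound and the maximal form of (2).

A rollout in branch $j$ either enters the lottery before index $u$, or reaches a gadget of index $u$. So each late sample of $a^*$ enters the lottery with conditional probability at least $1/(256GJ)$. After time $t_1$, any sample of $a^*$ that enters the lottery with conditional probability $p$ has conditional mean at most $\sigma-pq/4$. The average conditional mean is therefore at most
$$\sigma-\frac13\cdot\frac1{256GJ}\cdot\frac q4+\frac{6t_1}{n}\le\sigma-3\gamma,$$
where we used $t_1/n\le H^{-21}=o(\gamma)$. By (2), w.h.p. the estimate of $a^*$ is at most $\sigma-2\gamma$, which is below that of $a'$. ∎

Part 2 also holds with the "learning by forgetting" of [5], in which only the latest $\lceil\alpha m\rceil$ of $m$ samples are averaged, for any fixed $\alpha\in(0,1]$ and sufficiently large $H$. In Lemma 3, the latest sample of *on* equals 1 from the relevant slot onwards, so *on* remains the unique maximizer. At the root, at least $\alpha n/3$ samples are retained, and at least a third of them are late.

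### 5.3 MC-backups on the tree

In the unfolding, each entry has its own *chain* $x_1,\ldots,x_\ell$. Let $p(\tau)$ be the conditional probability that an estimation rollout from $x_1$ at time $\tau$ follows the entire chain to the lottery. Call a gadget *calm* at time $\tau$ if the average of $p(\tau)$ over its chains is at most $H^{-3}$.

Consider an estimation rollout of $\mathsf{MC_M}$ that starts at the successor of an exit or of $a^*$. If all gadgets below its starting point are calm, it enters the lottery with probability at most $H^{-2}$. Its conditional mean is then at least
$$\sigma-H^{-2}q/2.\tag{3}$$

**Lemma 4** *Under $\mathsf{MC_M}$ on the unfolding, each gadget is calm throughout $[0,2N]$ with probability at least $1-e^{-H^2}$.*

*Proof.* We use induction from the deepest gadgets upwards. Fix a gadget, one of its chains, and a time $\tau\le2N$. We first show that
$$\mathbb E\,p(\tau)=o(H^{-3}),\tag{4}$$
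uniformly over these choices. Let $m_i$ be the expected number of visits to $x_i$ by time $\tau$. In the unfolding, $m_{i+1}=m_i/K$.

*Case 1: $m_1<H^7$.* The node $x_{\ell/2+1}$ has been visited with probability at most $H^7K^{-\ell/2}\le H^{-4}$. If it has not, the last $\ell/2$ choices are uniform, and $p(\tau)\le H^{-11}$.

*Case 2: $m_\ell\ge H^7$.* Except with probability $e^{-\Omega(H^7)}$, every action at $x_\ell$ has at least $H^7/(2K)$ samples. By the induction hypothesis, all deeper gadgets are calm throughout, except with probability $e^{O(H)-H^2}$. In that case the samples of the exits satisfy (3), while those of *on* have mean $\sigma-q/2$. By (2) with $\varepsilon=q/8$, the action *on* is not a maximizer, except with a further probability of $e^{-\Omega(q^2H^7)}$. If it is not a maximizer, then $p(\tau)=0$.

*Case 3: $m_\ell<H^7\le m_1$.* Choose $i<\ell$ with $H^7\le m_i<KH^7$. Compare the process at $x_i,\ldots,x_\ell$ with an ideal process, driven by the same random bits, in which every sample that takes an exit is given the value $\sigma$. Except with probability $e^{-\Omega(H^7)}$, the node $x_i$ has at most $2KH^7$ visits. By Lemma 2, the two processes then differ by time $\tau$ with probability at most
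$$2\ell KH^7\big(2KH^7/W+HK^{-\ell}\big)=o(H^{-3}).$$
It suffices to bound the probability of following the chain from $x_i$ in the ideal process.

Let $y_k$ be the conditional probability that the $k$-th sample of *on* at $x_i$ follows the chain to the lottery. This remains the probability of doing so from $x_{i+1}$ until *on* is next applied at $x_i$. Let $S_k$ be the sum of the first $k$ such samples, minus $k\sigma$. Let $\nu$ be their number at time $\tau$. It is Poisson with mean $m_i/K$, so $\max_k\Pr\{\nu=k\}=O(H^{-7/2})$. It is also independent of the sequence $(y_k,S_k)_{k\ge1}$, because the subtree of $x_{i+1}$ is entered only through this action.

Some exit of $x_i$ has been tried, except with probability at most $e^{-H^7/2}$. Once it has, *on* can be chosen only if $\nu\ge1$ and $S_\nu\ge0$. Since $S_k\le S_{k-1}+1$, the probability to be bounded is at most
$$e^{-H^7/2}+O(H^{-7/2})\sum_{k\ge1}\mathbb E\big[y_k\mathbf 1\{S_{k-1}\ge-1\}\big].\tag{5}$$

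The sum in (5) is the expected number of lotteries drawn while $S\ge-1$. The sequence $S$ moves only when a lottery is drawn. After $v$ draws, it equals a sum $Y_v$ of $v$ independent variables, each with mean $-q/2$ and range of length 1. Hoeffding's lemma gives
$$\Pr\{Y_v\ge-1\}\le e^{2q}\,\mathbb Ee^{2qY_v}\le e^{2q-vq^2/2}.$$
Summing over $v\ge0$ bounds the sum in (5) by $O(q^{-2})$. Thus (5) is $O(\ell^8H^{-7/2})=o(H^{-3})$, which completes the proof of (4).

The gadget has at least $H^{22}$ chains. They lie in disjoint subtrees, so their values $p(\tau)$ are independent. By (4) and Hoeffding's inequality, the gadget fails to be calm at time $\tau$ with probability at most $e^{-H^{16}/2}$.

Finally, consider the first time at which the gadget is not calm. With conditional probability at least $1/e$, no further iteration takes place before the next integer time. The probability of a failure anywhere in $[0,2N]$ is therefore at most $e(2N+1)e^{-H^{16}/2}\le e^{-H^2}$. ∎

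*Proof of Proposition 1, part 3.* W.h.p. the $n$-th iteration takes place by time $2N$, the action $a^*$ has at least $n/3$ samples, and, by Lemma 4, all gadgets are calm throughout $[0,2N]$. By (3), each sample of $a^*$ then has conditional mean at least $\sigma-\gamma/3$. By (2), w.h.p. its estimate is at least $\sigma-2\gamma/3$, which exceeds that of $a'$. ∎

### 5.4 Small budgets

*Proof of Proposition 2.* Let $d$ be the least integer with $K^d\ge H^2n_0$. Then $d=O(\log H)$, and $n_1=H^4K^d$ is polynomial in $H$. Obtain $\mathcal M'$ by replacing the spare node with a *lock*, a chain of $d$ nodes with $K$ deterministic actions each. One action advances along the chain, and leads from its last node to the safe ending. All other actions lead to an ending with return zero. The root action values are unchanged.

*Part 1.* For $n\ge n_0$, the proof in Section 5.2 applies unchanged, since samples that enter the lock are at most $\sigma$.

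Let $n<n_0$. With probability at least $1-H^{-2}$, no exploration rollout has traversed the entire lock. In that case, an estimation rollout that enters the lock after it has been visited follows tried actions, and returns zero. One that enters it earlier, which is possible only in $\mathsf{MC_M}$, traverses it with probability $K^{-d}$. So w.h.p. all samples of $a^*$ that enter the lock are zero.

Except with probability $O(e^{-cn})$, the action $a'$ has been tried, $a^*$ has $m\ge n/3$ samples, and at least $m/10$ of them enter the lock. For $\mathsf{MC_M}$, the last assertion holds because each sample enters it with probability $1/2$. For $\mathsf{MC_P}$, it holds because, by the maximal form of (2), the empirical probability of tails is at least $1/3$ for all of the last $\lceil m/2\rceil$ samples, except with probability $O(e^{-cn})$. The estimate of $a^*$ is then at most $0.9<\sigma-\gamma$.

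*Part 2.* W.h.p. one of the first $HK^d$ exploration rollouts traverses the lock. From that iteration on, $\mathsf{DP}$ values the lock at $\sigma$. Its root estimates then agree with those on $\mathcal M$, and Section 5.1 applies.

Under $\mathsf{MC_M}$, the same iteration gives each advancing action a positive estimate, from the last node of the lock to the first. These estimates stay positive, while all other actions in the lock have only zero samples. Every later sample that enters the lock therefore equals $\sigma$. Compared with the unfolding of $\mathcal M$, at most $HK^d$ samples of $a^*$ are changed. For $n\ge n_1$, this lowers its estimate w.h.p. by at most $3HK^d/n_1=3H^{-3}=o(\gamma)$, which is within the margin of $\gamma/3$ obtained in Section 5.3. ∎
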